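# Online Learning for Mixed Policy Scopes with Adversarial Exogenous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed policy scope lets an agent choose both which variables to control and which to consult. For a known causal diagram with finite, fully observed endogenous variables, Zhang and Bareinboim proved regret $\tilde O(\Delta\sqrt{|\mathbb S|T})$ over $T$ episodes. Here $|\mathbb S|$ is the number of scopes and $\Delta$ measures the size of the conditional probability tables. Their theorem requires a stationary environment. We prove the same bound, up to an absolute constant, when an adaptive adversary controls one exogenous variable and the agent does not know which. For a fixed unknown set of at most $k$ such variables, regret against the best fixed policy is $\tilde O(\Delta^{k}\sqrt{|\mathbb S|T})$ if $k$ is known and $\tilde O(k^2\Delta^{2k-1}\sqrt{|\mathbb S|T})$ otherwise. Both exponents of $\Delta$ are optimal in the worst case, the second among algorithms that keep the stationary guarantee. On some diagrams our general bound is exponentially smaller than the original one even without an adversary. The guarantees are statistical; we do not claim computational efficiency.

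## 1 Introduction

A clinic that treats hypertension must decide which parts of a patient's regimen to prescribe, which to leave to the patient, and which measurements to consult. Each such choice is a policy scope, and the available choices form a mixed policy scope [10]. Unrecorded factors, such as diet, may confound several measurements at once. They may also change with the season or in response to the clinic's past decisions. The clinic may believe that only a few factors are unstable without knowing which ones.

Zhang and Bareinboim [18] studied the stationary version of this problem. Their main theorem states that, with probability $1-\delta$, the algorithm CAUSAL-UCB\* has regret at most

$$19\,\Delta\sqrt{|\mathbb S|\,T\ln(|\mathbf V(\mathbb C)|T/\delta)},\tag{1}$$

where $|\mathbf V(\mathbb C)|$ counts the relevant variables. One unstable factor can defeat an algorithm of this kind. In the diagram $X\to Y$ with binary $X$, suppose the action is determined by the history. An adversary who controls the noise of $Y$ can pay $0$ for that action and $1$ for the other, forcing regret $T/2$.

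Existing results do not cover this situation. Robust causal bandits [17] assume linear models and a budget on the total deviation. The closest work, by Schlisselberg, Lancewicki and Mansour [15], treats Markov decision processes (MDPs) with a few adversarial steps. Their model has no confounders or mixed scopes, and their regret grows as $T^{2/3}$ when the adversarial steps are unknown.

Our contributions are as follows. (1) We give an algorithm, CAUSAL-MD, that attains (1) up to a constant on every diagram when one unknown exogenous variable is adversarial. That variable may have any number of children. (2) We obtain $\tilde O(\sqrt T)$ regret for any fixed unknown set of adversarial exogenous variables, and determine the worst-case exponent of $\Delta$ with and without knowledge of the size of the set. (3) We show that the table of a large c-component can be replaced in the bound by its number of input configurations times the logarithm of the number of policies. Proofs are in Appendix A, and Appendix B credits the techniques we build on.

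### 1.1 Preliminaries

A structural causal model (SCM) $M$ has endogenous variables $\mathbf V$, finitely many independent exogenous variables $\mathbf U$, and equations $V=f_V(\mathit{PA}_V,U_V)$. Endogenous domains $\Omega_V$ are finite, and exogenous domains are arbitrary. The reward $Y\in\mathbf V$ lies in $[0,1]$. The acyclic diagram $\mathcal G$ has arrows from $\mathit{PA}_V$ to $V$, and a bidirected edge between variables that share an exogenous argument. A *c-component* is a connected component of the bidirected edges. The set $Pa(\mathbf C)$ consists of $\mathbf C$ and its endogenous parents. The *c-factor* [16] is the following function on $\Omega_{Pa(\mathbf C)}$:

$$Q[\mathbf C]=P\big(f_V(pa_V,U_V)=v\text{ for all }V\in\mathbf C\big).$$

A *scope* $\mathcal S$ names a set of actions in $\mathbf V\setminus\{Y\}$ and a set of context variables for each action. Replacing all edges into each action by arrows from its context must give an acyclic graph $\mathcal G_{\mathcal S}$. A policy with this scope chooses each action from its context. A *mixed policy scope* $\mathbb S$ is a finite set of scopes. We write $\Pi$ for its deterministic policies, each labelled with its scope.

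Let $An_{\mathcal S}$ consist of $Y$ and its ancestors in $\mathcal G_{\mathcal S}$, and let $\mathbf V_{\mathcal S}$ be the non-actions in $An_{\mathcal S}$. Let $\mathbb C_{\mathcal S}$ be the set of c-components of $\mathcal G[\mathbf V_{\mathcal S}]$, and put $\mathbb C=\bigcup_{\mathcal S}\mathbb C_{\mathcal S}$.

Fix a topological order of each $\mathcal G_{\mathcal S}$. For $V\in\mathbf V_{\mathcal S}$, let $\mathbf C_V$ be the c-component of $V$ in the subgraph on $V$ and its predecessors in $\mathbf V_{\mathcal S}$. We call $(V,\mathbf C_V)$ a *table*. Its *entries* are the assignments to $Pa(\mathbf C_V)$, and its *rows* are the assignments to $\mathit{PA}^+_V=Pa(\mathbf C_V)\setminus\{V\}$. Define

$$\Delta=\max_{\mathcal S\in\mathbb S}\sum_{V\in\mathbf V_{\mathcal S}}\sqrt{|\Omega_{Pa(\mathbf C_V)}|}.$$

Let $D\le|\mathbb S|\Delta^2$ be the total number of entries in distinct tables.

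The order matters only up to a constant when domains have at least two values. Indeed, $Pa(\mathbf C_V)$ omits the later members of the component $\mathbf C\ni V$. Hence $\mathbf C$ contributes between $1$ and $2+\sqrt2$ times $\sqrt{|\Omega_{Pa(\mathbf C)}|}$ to the sum.

## 2 Optimizing Mixed Policy Scopes under Drift

The agent knows $\mathcal G$, $\mathbb S$ and the endogenous domains. In each episode it deploys a policy and observes $\mathbf V$.

**Definition 1 (Drift).** An environment has *$k$-drift* if the following holds for a fixed set $\mathbf W\subseteq\mathbf U$ with $|\mathbf W|\le k$. Before episode $t$, an adversary chooses any joint law for $\mathbf W$. The adversary knows the past, but not the agent's current random choice. The other exogenous variables are drawn afresh from their fixed laws, independently of $\mathbf W$.

The set $\mathbf W$ is never revealed. Write $M_t$ for the model in episode $t$ and $Q_t$ for its c-factors. The regret is $R(T)=\max_{\pi\in\Pi}R(T,\pi)$, where

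$$R(T,\pi)=\sum_{t=1}^T\big(E_{M_t}[Y\mid do(\pi)]-Y_t\big).$$

Stochastic policies are mixtures of deterministic ones, so they do not increase the maximum. The case $\mathbf W=\emptyset$ is the setting of [18]. Since the law of $\mathbf W$ need not be a product, Definition 1 also covers stationary models with confounding that $\mathcal G$ omits.

**Definition 2 (Hypothesis).** A *hypothesis* is a pair $h=(\mathbf B_h,\mathbb S_h)$ with $\emptyset\ne\mathbb S_h\subseteq\mathbb S$, such that $\mathbf B_h$ is a possibly empty union of members of $\mathbb C_{\mathcal S}$ for every $\mathcal S\in\mathbb S_h$. It is *valid* if, for every such $\mathcal S$, all children of $\mathbf W$ in $\mathbf V_{\mathcal S}$ belong to $\mathbf B_h$.

Let $\Pi_h$ be the policies in $\Pi$ with scope in $\mathbb S_h$. The *cost* of $h$ is $\kappa_h=N_hH_h$, where

$$N_h=|\Omega_{Pa(\mathbf B_h)\setminus\mathbf B_h}|,\qquad H_h=\min\{|\Omega_{\mathbf B_h}|,\ 1+\ln|\Pi_h|\}.$$

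Call a table *stable* if $\mathbf C_V$ contains no child of $\mathbf W$. The usual c-factor decomposition extends to drift as follows.

**Lemma 1.** Each stable table has a conditional distribution $q^*(v\mid pa_V^+)$, independent of $t$, with the following properties.

1. Under any policy whose scope uses the table, $q^*$ is the law of $V$ given its predecessors in $An_{\mathcal S}$.
2. If $h$ is valid and $\pi\in\Pi_h$ has scope $\mathcal S$, then all tables of $\mathbf V_{\mathcal S}\setminus\mathbf B_h$ are stable. The law of $An_{\mathcal S}$ in episode $t$ is the product of the policy factors and
$$Q_t[\mathbf B_h]\prod_{V\in\mathbf V_{\mathcal S}\setminus\mathbf B_h}q^*(v\mid pa^+_V).$$

Moreover, $\sum_{z\in\Omega_{Pa(\mathbf B_h)}}Q_t[\mathbf B_h](z)=N_h$.

### 2.1 Causal Mirror Descent

The inputs are a horizon $T\ge2$, a level $\delta\in(0,1)$, a finite list $\mathcal H$ of hypotheses, and budgets $\beta_h\in(0,T]$. Put

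$$L=\ln(5T^2/\delta),\qquad \eta_h=LH_h/\beta_h.$$

Episode $t$ selects a hypothesis $h_t$ and a policy $\pi_t\in\Pi_{h_t}$, with scope $\mathcal S_t$. It *visits* the realized entry of each table of $\mathbf V_{\mathcal S_t}\setminus\mathbf B_{h_t}$. Only tables that can be visited are estimated. Let $D_{\mathcal H}\le D$ be their total size.

**Confidence sets.** Let $n_t(e)$ and $m_t(e)$ count the visits before episode $t$ to an entry $e$ and to its row. All hypotheses share these counts. Put $\hat q_t=n_t/m_t$, taking $\hat q_t$ uniform on unvisited rows. Let $\mathcal Q_t$ consist of all arrays $q$ of conditional distributions with

$$m_t(e)\Big(\sqrt{q(e)}-\sqrt{\hat q_t(e)}\Big)^2\le L\quad\text{for all }e.\tag{2}$$

Write $x^+=\max\{x,1\}$ and $r_t(e)=\min\{1,4\sqrt{L/n_t(e)^+}\}$.

**Discounts.** Episodes that visit uncertain entries receive less weight. Let

$$\Gamma=\min\Big\{8\Delta\sqrt{|\mathbb S|TL},\ 28\sqrt{D_{\mathcal H}TL^3}\Big\}.$$

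If the first term attains the minimum, the *discount* of an episode is

$$g_t=\prod_e(1-r_t(e)),\tag{3}$$

with the product taken over the entries it visits. Otherwise set $\alpha=\sqrt{186D_{\mathcal H}L/T}$ and $s_t(e)=34|\Omega_V|L/m_t(e)^+$, where $e$ belongs to a table of $V$, and use

$$g_t=(2T)^{-\alpha}\prod_e\big(1-r_t(e)\mathbf 1\{r_t(e)>\alpha\}\big)\exp(-5s_t(e)/\alpha).\tag{4}$$

**Cells and plans.** After each episode the agent draws a bit $y_t\sim\mathrm{Bernoulli}(Y_t)$. A *cell* of $h$ is a triple $c=(h,z,y)$ with $z\in\Omega_{Pa(\mathbf B_h)}$ and $y\in\{0,1\}$. Episode $t$ produces one cell $c_t$ of $h_t$.

For $\pi\in\Pi_h$ with scope $\mathcal S$, let $E^q_{\pi,c}$ denote expectation in the following simulated episode. Fix $\mathbf B_h$ at its values in $z$, generate the rest of $An_{\mathcal S}$ in order from $\pi$ and $q$, and draw the bit. Let $\mathbf 1_c$ indicate that the outcome is the cell $c$. The *plan* of $\pi$ is $w^q_\pi(c)=E^q_{\pi,c}[\mathbf 1_c]$. It sums to $|\Omega_{\mathbf B_h}|$ over the cells of $h$.

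**Coordinates.** Each hypothesis has its own coordinate set $J_h$, vectors $v(h,\pi,q)$ supported on $J_h$, and coefficients $A_t(j,c)\in[0,1]$.

- If $H_h=|\Omega_{\mathbf B_h}|$, then $h$ has *cell type*. Here $J_h$ is its set of cells, $v(h,\pi,q)=w^q_\pi$, and $A_t(j,c)=\mathbf 1\{j=c\}$.
- Otherwise $h$ has *policy type*. Here $J_h=\Pi_h$, $v(h,\pi,q)$ is the unit vector at $\pi$, and $A_t(\pi,c)=E^{\hat q_t}_{\pi,c}[\mathbf 1_c\,g_t]$.

For nonnegative vectors on the disjoint union of the $J_h$, define

$$\Psi(x,x')=\sum_h\frac1{\eta_h}\sum_{j\in J_h}\Big(x_j\ln\frac{x_j}{x'_j}-x_j+x'_j\Big).$$

> **Algorithm 1: CAUSAL-MD.** Start with all hypotheses active and $\tilde x_1(j)=\eta_h/|J_h|$ for $j\in J_h$. In episode $t$:
>
> 1. Let $x_t$ minimize $\Psi(\cdot,\tilde x_t)$ over the convex hull $\mathcal X_t$ of $\{v(h,\pi,q):h\text{ active},\ \pi\in\Pi_h,\ q\in\mathcal Q_t\}$.
> 2. Write $x_t$ as a finite mixture of these vectors, with weights $p_t$. Draw $(h_t,\pi_t,q_t)\sim p_t$ and deploy $\pi_t$.
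> 3. For cells $c$ of $h$, put $w_t(c)=\sum_{j\in J_h}x_t(j)A_t(j,c)$. Compute
> $$I_t=\frac{g_t^2}{w_t(c_t)+\eta_{h_t}}.$$
> 4. Set $\hat\ell_t(j)=A_t(j,c_t)(1-y_t)I_t$ on $J_{h_t}$, and zero elsewhere. Put $\tilde x_{t+1}(j)=x_t(j)\exp(-\eta_{h_t}\hat\ell_t(j))$ and update the counts.
> 5. Deactivate $h=h_t$ if $\sum_{s\le t:\,h_s=h}I_s>2N_hT+L/\eta_h$.
>
> If no hypothesis is active, act arbitrarily.

The algorithm need not identify $\mathbf W$. Along every sample path, the actual loss exceeds the estimated loss by at most $1-g_t^2+\eta_{h_t}I_t$. The shared counts control the first part and Step 5 controls the second, even for invalid hypotheses. The cost of estimating the tables is therefore paid only once.

### 2.2 Regret Bounds

**Theorem 1.** In any environment of Definition 1, with probability at least $1-\delta$, CAUSAL-MD satisfies

$$R(t,\pi)\le3\beta_h+8TL\sum_{h'\in\mathcal H}\frac{\kappa_{h'}}{\beta_{h'}}+2\Gamma\tag{5}$$

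simultaneously for all valid $h\in\mathcal H$, all $\pi\in\Pi_h$ and all $t\le T$.

Suitable lists of hypotheses give our main result.

**Theorem 2.** For every $\mathcal G$ and $\mathbb S$, there are choices of $\mathcal H$ and budgets with the following guarantees. Each holds with probability at least $1-\delta$ under $k$-drift, for $k\ge1$.

(a) If $k$ is known, then
$$R(T)\le35\,\Delta^k\sqrt{|\mathbb S|TL}.$$

(b) A single choice, independent of $k$, gives
$$R(T)\le40\,k^2\Delta^{2k-1}\sqrt{|\mathbb S|TL}.$$

(c) If $k$ and the children of each exogenous variable are known, then
$$R(T)\le11\sqrt{K_kTL}+56\sqrt{DTL^3},\qquad K_k=\sum_{j=0}^k\frac{(D+|\mathbf U|)^j}{j!}.$$

The bounds also hold at all times before $T$. Restarting with horizons $2^i$ and levels $\delta2^{-i}$ therefore removes the need to know $T$, at the cost of a constant factor. Stationary environments have $1$-drift, so part (b) contains (1) up to an absolute constant and needs no additional input. Part (c) has no factor $\sqrt{|\mathbb S|}$.

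**Example.** Theorem 1 can also be much stronger than (1) in a stationary environment. Let binary covariates $Z_1,\dots,Z_n$ share one exogenous parent. Let $O_0,\dots,O_n=Y$ be unconfounded binary states, where $O_i$ has parents $O_{i-1},Z_i,X_i$ for $i\ge1$. There is one scope, in which the binary action $X_i$ sees $(O_{i-1},Z_i)$.

Here $\Delta\ge2^{n/2}$ and $D\ge2^n$. The single hypothesis $\mathbf B_h=\{Z_1,\dots,Z_n\}$ has $\kappa_h\le1+n\ln16$ and $D_{\mathcal H}=16n+2$. With $\beta_h=\min\{T,\sqrt{\kappa_hTL}\}$, Theorem 1 gives regret $O(\sqrt{nTL^3})$. This remains true if the covariates are adversarial.

## 3 Lower Bounds under Drift

For a given algorithm and horizon, let $\mathcal R_k$ be the supremum of its expected regret over environments with $k$-drift. Thus $\mathcal R_0$ is its worst stationary regret.

**Theorem 3.** For all $n\ge k\ge1$ and $m\ge1$, there are a diagram and a mixed scope with

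$$|\mathbb S|=\tbinom nk+1,\qquad \sqrt m\le\Delta\le10n\sqrt m,\qquad D+|\mathbf U|\le25nm,$$

for which the following holds. With $\nu=\binom nk m^k$, every algorithm and every $T$ satisfy

$$\mathcal R_k\ge\frac T{350}\min\Big\{1,\frac{\nu}{\mathcal R_0}\Big\},\qquad \mathcal R_k\ge\frac1{350}\min\{T,\sqrt{\nu T}\}.$$

This holds even if the children of each exogenous variable are known.

Fix $k$, take $n=k$ and $T=m^{2k}$, and let $m$ grow. Then $|\mathbb S|=2$ and $\mathcal R_k=\Omega_k(\Delta^k\sqrt T)$. The exponent in Theorem 2(a) is therefore optimal. In particular, **(1) tolerates one adversarial exogenous variable on every diagram, but cannot in general tolerate two.**

On the same family, $\mathcal R_0=\tilde O(\Delta\sqrt T)$ forces $\mathcal R_k=\tilde\Omega_k(\Delta^{2k-1}\sqrt T)$, which matches part (b).

For general $n$ we have $D\le K_k\le(k+1)(25nm)^k/k!\le136^k\nu$. So part (c) is tight on these instances for $T\ge\nu$, up to logarithms and a factor $2^{O(k)}$.

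## 4 Conclusions

The regret guarantee for mixed policy scopes survives one unknown adversarial exogenous variable. For a fixed set of $k$ such variables, the optimal worst-case exponent of $\Delta$ is $k$. It becomes $2k-1$ if the stationary guarantee must also be kept. We have not determined the optimal regret of each individual diagram, and the projection in CAUSAL-MD may take exponential time.

## A Proofs

Throughout, $E_t$ denotes expectation given the past and the adversary's choice of $M_t$. We use $L\ge2+\ln T$, which holds because $T\ge2$.

### A.1 Convergence of CAUSAL-MD

We first prove the factorization and the confidence bound. Three further lemmas control the discounts and the importance weights, and the regret bounds follow from them.

**Proof of Lemma 1.** An initial segment of $An_{\mathcal S}$ is closed under parents in $\mathcal G_{\mathcal S}$. Its law is therefore the product of its policy factors and the c-factor of its non-actions.

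Suppose that $\mathbf A$ contains no child of $\mathbf W$, and that no bidirected edge joins $\mathbf A$ to a disjoint set $\mathbf A'$. The exogenous arguments of $\mathbf A$ are then independent of those of $\mathbf A'$. Hence

$$Q_t[\mathbf A\cup\mathbf A']=Q[\mathbf A]\,Q_t[\mathbf A'],\tag{6}$$

and $Q[\mathbf A]$ does not depend on $t$.

For a stable table, $V$ has no child in $\mathbf C_V$, so $\sum_vQ[\mathbf C_V]=Q[\mathbf C_V\setminus\{V\}]$. Define $q^*=Q[\mathbf C_V]/Q[\mathbf C_V\setminus\{V\}]$, using a uniform row when the denominator vanishes. Apply (6) to the segments ending at $V$ and just before $V$, with $\mathbf A=\mathbf C_V$ and $\mathbf A=\mathbf C_V\setminus\{V\}$ respectively. This proves property 1.

For property 2, if $V\notin\mathbf B_h$, then its whole c-component lies outside $\mathbf B_h$, so its table is stable. Apply (6) with $\mathbf A=\mathbf V_{\mathcal S}\setminus\mathbf B_h$ and $\mathbf A'=\mathbf B_h$. Adding the variables of $\mathbf A$ in order multiplies the c-factor by $q^*$ at each step, again by (6).

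Finally, fix the exogenous values and the values of $Pa(\mathbf B_h)\setminus\mathbf B_h$. The acyclic equations for $\mathbf B_h$ then have exactly one solution. Taking expectations and summing over the $N_h$ parent configurations gives the last claim. ∎

For $c=(h,z,y)$, write $Q_t(c)=Q_t[\mathbf B_h](z)$. Let $h$ be valid and $\pi\in\Pi_h$. By Lemma 1, every function $f$ of $An_{\mathcal S}$ satisfies

$$E_t[\mathbf 1\{c_t=c\}f\mid h_t=h,\pi_t=\pi]=Q_t(c)\,E^{q^*}_{\pi,c}[\mathbf 1_cf].\tag{7}$$

In particular,

$$\ell_t(\pi):=1-E_{M_t}[Y\mid do(\pi)]=\sum_{c=(h,z,0)}Q_t(c)\,w^{q^*}_\pi(c).\tag{8}$$

Let $\mathcal E_t$ be the event that $q^*$ satisfies (2) on all stable tables. On $\mathcal E_t$ we regard $q^*$ as a member of $\mathcal Q_t$ by using $\hat q_t$ on the remaining tables. No valid hypothesis uses those tables.

**Lemma 2.** With probability at least $1-2D_{\mathcal H}Te^{-L}$, the event $\mathcal E_t$ holds for all $t\le T$.

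*Proof.* A visit to a row of a table of $V$ is determined by $h_t$, $\pi_t$ and the predecessors of $V$. By Lemma 1, the successive outcomes in a stable row form an initial segment of an i.i.d. sequence with law $q^*$.

For the first $m$ outcomes, Chernoff's bound gives $P(m\,\mathrm{kl}(\hat q(e),q^*(e))>L)\le2e^{-L}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Use $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ and take a union bound over $e$ and $m\le T$. ∎

**Lemma 3.** Suppose $\Gamma\le T$. For every hypothesis $h$, cell $c$ of $h$, policy $\pi\in\Pi_h$, arrays $q,q'\in\mathcal Q_t$, and function $f\in[0,1]$ of the simulated episode,

$$E^q_{\pi,c}[fg_t]\le E^{q'}_{\pi,c}[f]+\frac1{2T}.$$

*Proof.* We omit the index $t$. If $r(e)<1$, put $a=\sqrt{L/n(e)}<1/4$. By (2), both $\sqrt{q(e)}$ and $\sqrt{q'(e)}$ lie between $(1-a)\sqrt{\hat q(e)}$ and $(1+a)\sqrt{\hat q(e)}$, and they are positive. Since $(1-a)^2/(1+a)^2\ge1-4a$,

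$$(1-r(e))q(e)\le q'(e),\qquad(1-r(e))q'(e)\le q(e).\tag{9}$$

These inequalities also hold when $r(e)=1$. Multiplying the first along an episode proves the lemma for discount (3).

Now consider discount (4). The condition $\Gamma\le T$ implies $\alpha\le1/2$. Put $\lambda=1/\alpha$ and fix a row; note that $s$ is constant on it. If the row has been visited, then $q'\le2\hat q+2L/m$ and $\hat qr^2\le16L/m$. Thus

$$\sum_{e\text{ in the row}}q'(e)r(e)^2\le s.\tag{10}$$

For an unvisited row, (10) is immediate.

Call an entry *large* if $r>\alpha$ and *small* otherwise. Set $\rho=(1-r)q/q'$ on large entries and $\rho=q/q'$ on small ones. If $q'=0$, then $r=1$, and we set $\rho=0$. By (9), large entries have $\rho\le1$, and small entries have $\rho=1+u$ with $|u|\le2r$. Since $e^x\le1+x+1.1x^2$ for $|x|\le2$, small entries satisfy

$$\rho^\lambda\le1+\lambda u+5\lambda^2r^2.$$

Both rows sum to one, so

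$$\sum_{\rm small}q'u=\sum_{\rm large}(q'-q)\le\sum_{\rm large}q'r\le\lambda\sum_{\rm large}q'r^2.$$

Together with (10), this gives $\sum_eq'\rho^\lambda\le\exp(5\lambda^2s)$.

Let $\Lambda=\prod_e\rho(e)\exp(-5\lambda s(e))$, with the product over visited entries. Successive conditioning in topological order gives $E^{q'}_{\pi,c}[\Lambda^\lambda]\le1$. Put $\theta=(2T)^{-\alpha}$. For all $x\ge0$ we have $fx\le f+x^\lambda$, and therefore

$$E^q_{\pi,c}[fg]=E^{q'}_{\pi,c}[f\theta\Lambda]\le E^{q'}_{\pi,c}[f]+\theta^\lambda.$$

Since $\theta^\lambda=1/(2T)$, the claim follows. ∎

**Lemma 4.** On every sample path, $\sum_t(1-g_t)\le\Gamma$.

*Proof.* For (3), we have $1-g_t\le\sum_er_t(e)$. An entry visited $n$ times contributes at most $4\sqrt L\sum_{j<n}(j^+)^{-1/2}\le8\sqrt{Ln}$. Split its visits by scope and use subadditivity of the square root. If scope $\mathcal S$ is played $T_{\mathcal S}$ times, two applications of Cauchy–Schwarz give

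$$\sum_t(1-g_t)\le8\sqrt L\sum_{\mathcal S}\sum_{V\in\mathbf V_{\mathcal S}}\sqrt{|\Omega_{Pa(\mathbf C_V)}|\,T_{\mathcal S}}\le8\Delta\sqrt{|\mathbb S|TL}.$$

For (4), the inequality $r\mathbf 1\{r>\alpha\}\le r^2/\alpha$ gives

$$1-g_t\le\alpha L+\frac L\alpha\sum_{e\text{ visited}}\Big(\frac{16}{n_t(e)^+}+\frac{170|\Omega_V|}{m_t(e)^+}\Big).$$

Over the visits to one entry or one row, the reciprocal counts sum to at most $2+\ln T\le L$. The total is thus at most $\alpha LT+186D_{\mathcal H}L^2/\alpha\le28\sqrt{D_{\mathcal H}TL^3}$. ∎

**Lemma 5.** Suppose $\Gamma\le T$. Let $h$ be valid, and let $a_t$ be predictable functions from its cells to $[0,1]$. For $u>0$, outside an event of probability $e^{-u}$, the following holds on $\bigcap_t\mathcal E_t$ for all $t\le T$:

$$\sum_{s\le t:\,h_s=h}a_s(c_s)I_s\le\sum_{s\le t}\sum_{c\text{ of }h}a_s(c)Q_s(c)+\frac u{\eta_h}.$$

*Proof.* Write $\eta=\eta_h$, and note that $\eta\ge1/T$. On $\mathcal E_t$, every cell $c$ of $h$ satisfies

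$$E_t[\mathbf 1\{c_t=c\}g_t^2]=Q_t(c)\sum_{\pi,q}p_t(h,\pi,q)E^{q^*}_{\pi,c}[\mathbf 1_cg_t^2]\le Q_t(c)\big(w_t(c)+\eta/2\big).\tag{11}$$

The equality is (7). For cell type, the inequality uses $g_t^2\le g_t$ and Lemma 3 for the pair $(q^*,q)$ with $f=\mathbf 1_c$. For policy type, it uses Lemma 3 for $(q^*,\hat q_t)$ with $f=\mathbf 1_cg_t$.

If $h_t=h$, put

$$\zeta_t=a_t(c_t)I_t,\qquad b_t=\frac{\eta\,a_t(c_t)g_t^2}{w_t(c_t)+\eta/2}.$$

Otherwise let both be zero. Since $a_tg_t^2\le1$, we have $\eta\zeta_t\le b_t/(1+b_t/2)\le\ln(1+b_t)$. With $\mu_t=\sum_ca_t(c)Q_t(c)$, inequality (11) yields $E_t[e^{\eta\zeta_t}]\le1+\eta\mu_t\le e^{\eta\mu_t}$ on $\mathcal E_t$.

The event $\mathcal E_t$ is determined before episode $t$. Hence $\exp\big(\eta\sum_{s\le t}\mathbf 1_{\mathcal E_s}(\zeta_s-\mu_s)\big)$ is a nonnegative supermartingale starting at one. Ville's maximal inequality completes the proof. ∎

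**Proof of Theorem 1.** Put

$$\Phi=TL\sum_h\kappa_h/\beta_h=T\sum_h\eta_hN_h.$$

The bound is trivial unless $\Phi\le T$ and $\Gamma\le T$, so assume both. Then $D_{\mathcal H}\le T$ and $\sum_h\kappa_h\le\Phi/L\le T$.

*The good event.* For each valid $h$, apply Lemma 5 with the following choices:

- $a_t=1$ and $u=L$;
- for cell type, the indicator of each of the $\kappa_h$ cells with $y=0$, and $u=L$;
- for policy type, $a_t(c)=A_t(\pi,c)(1-y)$ for each $\pi\in\Pi_h$, and $u=L+\ln|\Pi_h|\le LH_h$.

We also require the event of Lemma 2, and that $\sum_{s\le t}(y_s-Y_s)\le\sqrt{TL/2}$ for all $t\le T$. The last condition fails with probability at most $e^{-L}$, by the maximal Azuma–Hoeffding inequality. The total failure probability is at most

$$\Big(2D_{\mathcal H}T+2\sum_h\kappa_h+1\Big)e^{-L}\le\delta.$$

Work on this good event. Since $\sum_{c\text{ of }h}Q_t(c)=2N_h$, no valid hypothesis is deactivated. Fix a valid $h$ and $\pi\in\Pi_h$. The vector $x^*=v(h,\pi,q^*)$ does not depend on time and belongs to every $\mathcal X_t$. All time sums below run over an arbitrary initial segment of the episodes.

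*Importance weights.* Always $\eta_{h_t}I_t\le1$, and every hypothesis has $\eta_{h'}N_{h'}T\ge L\ge1$. Step 5 therefore ensures

$$\sum_t\eta_{h_t}I_t\le\sum_{h'\in\mathcal H}\big(2\eta_{h'}N_{h'}T+L+1\big)\le4\Phi.\tag{12}$$

*The comparator.* For cell type, multiply the cellwise inequalities by $x^*(c)$ and sum, using (8) and $\sum_cx^*(c)=H_h$. For policy type, Lemma 3 gives $A_t(\pi,c)\le w^{q^*}_\pi(c)+1/(2T)$, and we use (8) and $\sum_{c=(h,z,0)}Q_t(c)=N_h$. In both cases,

$$\sum_t\langle x^*,\hat\ell_t\rangle\le\sum_t\ell_t(\pi)+N_h/2+\beta_h.\tag{13}$$

*Mirror descent.* The coordinates of $x^*$ are at most one, so

$$\Psi(x^*,\tilde x_1)\le\frac{\|x^*\|_1\ln(|J_h|T)}{\eta_h}+|\mathcal H|\le\beta_h+|\mathcal H|.$$

For cell type, this uses $\|x^*\|_1=H_h$ and $|J_h|=2\kappa_h\le2T$. For policy type, it uses $\|x^*\|_1=1$ and $\ln(|\Pi_h|T)\le LH_h$.

The derivative of $\Psi(\cdot,\tilde x_t)$ at its minimizer $x_t$, in the direction $x^*-x_t$, is nonnegative. It equals $\Psi(x^*,\tilde x_t)-\Psi(x^*,x_t)-\Psi(x_t,\tilde x_t)$. Hence $\Psi(x^*,x_t)\le\Psi(x^*,\tilde x_t)$. Next, $e^{-a}\le1-a+a^2/2$ for $a\ge0$ gives

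$$\Psi(x^*,\tilde x_{t+1})-\Psi(x^*,x_t)\le\langle x^*-x_t,\hat\ell_t\rangle+\frac{\eta_{h_t}}2\sum_jx_t(j)\hat\ell_t(j)^2.$$

In particular, all these divergences are finite by induction. Since $A_t\le1$, the last sum is at most $w_t(c_t)I_t^2\le I_t$. Telescoping and using (12), we obtain

$$\sum_t\langle x_t-x^*,\hat\ell_t\rangle\le\beta_h+|\mathcal H|+2\Phi.\tag{14}$$

*The actual loss.* By definition, $g_t^2=I_t(w_t(c_t)+\eta_{h_t})$ and $\langle x_t,\hat\ell_t\rangle=(1-y_t)w_t(c_t)I_t$. Thus

$$1-y_t\le2(1-g_t)+\langle x_t,\hat\ell_t\rangle+\eta_{h_t}I_t.$$

Sum this inequality, and apply Lemma 4, (12)–(14) and the bound on $\sum(y_s-Y_s)$:

$$R(t,\pi)\le2\Gamma+2\beta_h+6\Phi+|\mathcal H|+N_h/2+\sqrt{TL/2}.$$

Finally, $|\mathcal H|+N_h/2\le3\Phi/(2L)\le\Phi$ and $\sqrt{TL}\le\sqrt{\beta_h\Phi}\le\beta_h+\Phi$. This proves (5). ∎

**Proof of Theorem 2.** Suppose a list has total cost at most $K$, and every policy belongs to one of its valid hypotheses. With all budgets equal to $\sqrt{KTL}$, Theorem 1 gives

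$$R(T)\le11\sqrt{KTL}+2\Gamma.\tag{15}$$

If this budget exceeds $T$, then (15) is trivial. We also use that the cost of a union of c-components is at most the product of their sizes $|\Omega_{Pa(\mathbf C)}|$. Each such size is the size of the table of the last variable of $\mathbf C$.

(a) Let $\mathcal H_k$ list all pairs $(\mathbf B,\{\mathcal S\})$ where $\mathbf B$ is a union of at most $k$ members of $\mathbb C_{\mathcal S}$. The children in $\mathbf V_{\mathcal S}$ of one exogenous variable lie in a single c-component. So every scope has a valid hypothesis. Since $\sum_{\mathbf C\in\mathbb C_{\mathcal S}}|\Omega_{Pa(\mathbf C)}|\le\Delta^2$, the total cost is at most

$$|\mathbb S|\sum_{j=0}^k\frac{\Delta^{2j}}{j!}\le e|\mathbb S|\Delta^{2k}=:\bar K_k.$$

Apply (15), using $\Delta\ge1$ and $11\sqrt e+16<35$.

(b) Put $b=\frac32\Delta\sqrt{|\mathbb S|TL}$. Concatenate the lists $\mathcal H_j$ for $j\ge1$, giving the members of $\mathcal H_j$ budget $j(j+1)\bar K_jTL/b$. Keep only the finitely many lists whose budget is at most $T$. Then $\Phi\le b\sum_j1/(j(j+1))\le b$, and Theorem 1 gives

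$$R(T)\le\frac{3k(k+1)\bar K_kTL}{b}+8b+2\Gamma\le\big(6k(k+1)+28\big)\Delta^{2k-1}\sqrt{|\mathbb S|TL}.$$

If $\mathcal H_k$ was omitted, the first term exceeds $T$ and the bound is trivial. Finally, $6k(k+1)+28\le40k^2$.

(c) Form one hypothesis for each selection of at most $k$ objects from the disjoint union of $\mathbb C$ and $\mathbf U$. Let $\mathbf B_h$ be the union of the selected components. Let $\mathbb S_h$ contain the scopes $\mathcal S$ for which all selected components belong to $\mathbb C_{\mathcal S}$ and no selected exogenous variable has a child in $\mathbf V_{\mathcal S}$. Omit the hypothesis if $\mathbb S_h$ is empty. Since $\sum_{\mathbf C\in\mathbb C}|\Omega_{Pa(\mathbf C)}|\le D$, the total cost is at most $K_k$.

Given a scope $\mathcal S^*$, select for each $U\in\mathbf W$ the component of $\mathbb C_{\mathcal S^*}$ that contains its children in $\mathbf V_{\mathcal S^*}$. If there are no such children, select $U$ itself. Then $\mathcal S^*\in\mathbb S_h$. In any $\mathcal S\in\mathbb S_h$, each $U\in\mathbf W$ either has no child in $\mathbf V_{\mathcal S}$ or has a child in a selected component. In the second case, that component contains all its children in $\mathbf V_{\mathcal S}$. So $h$ is valid, and (15) applies. ∎

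### A.2 Lower Bounds

**Proof of Theorem 3.** Take $X_0\in\{0,1\}$ and $X_1,\dots,X_n\in\{0,\dots,m\}$. Each $X_i$ has a binary child $V_i$. Add binary variables $O_1=V_0\oplus V_1$ and $O_i=O_{i-1}\oplus V_i$ for $i\ge2$, and let $Y=O_n$. Every variable has one private exogenous parent. The scopes are $\{X_0\}$ and the $k$-subsets of $\{X_1,\dots,X_n\}$, all without contexts.

The tables of $X_0$ and $V_0$ have sizes $2$ and $4$. For $i\ge1$, those of $X_i$, $V_i$ and $O_i$ have sizes $m+1$, $2(m+1)$ and $8$. With $|\mathbf U|=3n+2$, this gives the stated parameters.

Set $\varepsilon=\min\{1/8,\nu/(16\mathcal R_0)\}$. In a stationary model $M^0$, every $X_i$ naturally equals zero. Let $V_0=X_0U_0$ with $U_0\sim\mathrm{Bernoulli}(1/2+\varepsilon)$. For $i\ge1$, let $U_i$ consist of independent fair bits $U_i(1),\dots,U_i(m)$, and let $V_i=U_i(X_i)$, where $U_i(0)=0$. The intervention $do(X_0=1)$ has mean reward $1/2+\varepsilon$. All others have mean at most $1/2$.

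There are $\nu$ interventions that set $k$ of $X_1,\dots,X_n$ to nonzero values. Under $M^0$, one of them, say $a=do(X_i=x_i,\ i\in A)$, is played at most $\mathcal R_0/(\varepsilon\nu)$ times in expectation.

Define an environment $M^a$ with $\mathbf W=\{U_i:i\in A\}$. In every episode, the parity of $(U_i(x_i))_{i\in A}$ equals one with probability $1/2+2\varepsilon$. Given this parity, the bits of $\mathbf W$ are uniformly distributed.

Any intervention other than $a$ misses at least one of these $k$ bits, so its observations have the same law as in $M^0$. The intervention $a$ has mean $1/2+2\varepsilon$, and each play of it contributes relative entropy $\mathrm{kl}(1/2,1/2+2\varepsilon)\le16\varepsilon^2$. By the chain rule, the laws of the full history satisfy

$$\mathrm{KL}(P^0\,\|\,P^a)\le16\varepsilon\mathcal R_0/\nu\le1.$$

Let $F$ be the event that $do(X_0=1)$ is played at most $T/2$ times. The Bretagnolle–Huber inequality [7, Thm. 14.2] states that $P^0(F)+P^a(F^c)\ge\frac12\exp(-\mathrm{KL}(P^0\|P^a))$. Therefore

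$$\mathcal R_0+\mathcal R_k\ge\frac{\varepsilon T}2\big(P^0(F)+P^a(F^c)\big)\ge\frac{\varepsilon T}{4e}.$$

Since $\mathcal R_0\le\mathcal R_k$ and $128e<350$, the first inequality of the theorem follows. Substituting $\mathcal R_0\le\mathcal R_k$ into it gives the second. ∎

## B Related Work on Adversarial Environments

Mirror descent over occupancy measures with confidence sets comes from [14, 4]. Our plans are a causal counterpart of the conditioned occupancy measures of [15], which also separate a fixed factor from an adversarial one. That paper treats unknown adversarial steps by running a bandit algorithm over separate learners. Here the hypotheses share their counts, and discounts replace the upper occupancy bounds of [4, 15].

For tabular MDPs in which only the losses are adversarial, sharper specialized bounds are available [8, 19], and we do not improve on them. Adversarial losses in causal bandits with a known law from actions to a mediator are studied in [2].

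Several standard ideas appear in the proofs. Policy coordinates follow EXP4 [1]. The term $\eta_h$ in the denominator of $I_t$ is implicit exploration [5], and Lemma 5 adapts Neu's concentration argument [12]. Entropy with coordinate-dependent learning rates appears in [3]. The last step of Lemma 3 is the conversion from a Rényi moment bound to a probability bound used in differential privacy [11]. Eliminating misspecified learners by a test is familiar from model selection [13]. The trade-off in Theorem 3 applies Lattimore's argument for Pareto regret frontiers [6] to a parity construction. A related frontier, for adapting to an observed d-separator, is established in [9].
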